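\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\Id{{\rm Id}}
\def\E{\mathcal E}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Unrestricted Projections and the Normal Cone Intersection Rule\\
for Generalized Polyhedral Convex Sets in Hilbert Spaces}\\[2ex]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
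\end{center}

{\small\noindent{\bf Abstract.} Consider finitely many generalized polyhedral convex sets (GPCS) with a common point in a real Hilbert space. We prove that the normal cone intersection rule holds for every subfamily if and only if successive projections, taken in an arbitrary order, converge in norm whenever finitely many polyhedral convex sets (PCS) are added to the family and a common point remains. If the rule fails, then one redundant constraint made of at most three linear equations suffices for divergence, with a suitable order and starting point. In particular, any two closed linear subspaces with nonclosed sum can be completed by a subspace of codimension three to a counterexample to the Amemiya--Ando problem. We also prove that a third subspace of codimension one never gives a counterexample. Codimension two is left open.\par}

\section{Introduction}\label{S1}

Polyhedral convex sets (PCS) are important in convex analysis because many theorems apply to them without the usual qualification conditions. In infinite dimensions, a constraint system often contains an operator equation in addition to finitely many linear inequalities. This leads to the {\em generalized polyhedral convex sets} (GPCS) of Bonnans and Shapiro~\cite{BS}. Luan, Nam, Thieu, and Yen~\cite{LNTY} asked which results on PCS remain true for GPCS. They showed that the separation theorem of Ng and Song~\cite{NS} does not, and they developed a coderivative calculus for one polyhedral and one generalized polyhedral mapping. That calculus rests on the normal cone intersection rule for a PCS and a GPCS; see~\cite[Theorem~3.3]{LNTY} and~\cite[Theorem~4.10]{LYY}. For two GPCS the rule can fail.

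The same question arises for projection methods in Hilbert spaces. Periodic products of projections onto finitely many closed subspaces converge in norm at every point, by the theorems of von Neumann~\cite{vN} and Halperin~\cite{Ha}. Amemiya and Ando~\cite{AA} proved weak convergence for an arbitrary order, and the problem of norm convergence remained open for more than forty years. Bauschke~\cite{Ba} obtained norm convergence for convex sets when every subfamily is boundedly regular. Quantitative results are known for subspaces of finite dimension or codimension~\cite{KKM} and for polyhedral cones~\cite{BT}. In general the answer is negative: Paszkiewicz~\cite{Pa} constructed a counterexample with five subspaces, and Kopeck\'a and M\"uller~\cite{KM} one with three; see also~\cite{KP}. In these examples all the subspaces are built for the purpose. The work closest to ours is that of Kopeck\'a~\cite{Ko}, who linked nonclosed sums of orthogonal complements with divergent products of projections onto suitably chosen closed subspaces of the given ones.

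The main goal of this paper is to show that, for GPCS in Hilbert spaces, the calculus question and the convergence question have the same answer. For finitely many GPCS with a common point, Theorem~\ref{main} states that the intersection rule holds for every subfamily if and only if projections in an arbitrary order converge in norm after any consistent addition of finitely many PCS. The sufficiency of the rule follows from known results of Hoffman type and from~\cite{Ba}. Its necessity is the new part. When the rule fails, we leave the given sets unchanged and obtain divergence by adding a single affine subspace of codimension at most three that contains their intersection. Thus, in the Amemiya--Ando problem, two of the three subspaces may be prescribed, subject only to their sum being nonclosed, and the third may be taken polyhedral. Our second goal is to show that three equations cannot be replaced by one. We do not know whether two suffice.

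Section~\ref{S2} collects the facts on intersection rules and proves the sufficiency. Section~\ref{S3} contains the construction of divergent products. The characterization and its consequences are given in Section~\ref{S4}, and Section~\ref{S5} treats one equation.

\section{Intersection Rules and Projection Sequences for Generalized Polyhedral Convex Sets}\label{S2}

Throughout, $X$ is a real Hilbert space, identified with its dual. For a nonempty closed convex set $\Omega$, we write $\Pi_\Omega$ for the metric projection, $d(\cdot,\Omega)$ for the distance function, and
$$N(x;\Omega):=\{v\in X\mid \la v,y-x\ra\le 0\ \text{ for all }y\in\Omega\}$$
for the normal cone at $x\in\Omega$. The smallest convex cone containing a set $A$ and the origin is denoted by ${\rm cone}\,A$.

\begin{Definition}
\begin{enumerate}
\item A {\bf\em PCS} is the solution set of finitely many inequalities $\la c,x\ra\le\alpha$, where $c\in X$ and $\alpha\in\R$. A {\bf\em GPCS} is the intersection of a PCS and a closed affine subspace.
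\item A {\bf\em projection sequence} for nonempty closed convex sets $\Omega_1,\dots,\Omega_m$ is a sequence with $x_0\in X$ and $x_k=\Pi_{\Omega_{i_k}}x_{k-1}$ for $k\ge1$. The indices $i_k\in\{1,\dots,m\}$ are arbitrary, and not every index has to occur.
\end{enumerate}
\end{Definition}

We use two classical theorems on closed linear subspaces. By von Neumann's theorem~\cite{vN}, $(\Pi_L\Pi_M)^nx\to\Pi_{L\cap M}x$ in norm for every $x$. By the Amemiya--Ando theorem~\cite{AA}, every projection sequence for finitely many closed linear subspaces converges weakly.

Let $Q_i$, $i\in I:=\{1,\dots,m\}$, be GPCS with a common point. Fix a description of each $Q_i$ by a closed affine subspace $M_i$ and finitely many inequalities. Let $L_i$ be the linear subspace parallel to $M_i$. For $x\in Q_i$, let $\mathcal A_i(x)$ be the set of the vectors $c$ in those inequalities of $Q_i$ that are active at $x$. For $\emptyset\ne J\subset I$, put
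$$Q_J:=\bigcap_{i\in J}Q_i,\qquad \Sigma_J:=\sum_{i\in J}L_i^\perp,\qquad
A_Jx:=\big(x-\Pi_{L_i}x\big)_{i\in J}\in X^J.$$
The range of $A_J^*$ is $\Sigma_J$. Hence $\Sigma_J$ is closed if and only if $A_J$ has closed range.

The next two statements are standard, and we include their short proofs.

\begin{Lemma}\label{range}
If $\overline{\Sigma_J}\subset\Sigma_J+W$ for a finite-dimensional subspace $W$, then $\Sigma_J$ is closed.
\end{Lemma}
{\bf Proof.} By the assumption, $\Sigma_J$ has a finite-dimensional algebraic complement $W'$ in $\overline{\Sigma_J}$. The mapping $(u,w)\mapsto A_J^*u+w$ is a continuous linear bijection from $(\ker A_J^*)^\perp\times W'$ onto $\overline{\Sigma_J}$, and hence a homeomorphism. It maps the closed set $(\ker A_J^*)^\perp\times\{0\}$ onto $\Sigma_J$. $\h$

\begin{Proposition}\label{rule}
For $\emptyset\neq J\subset I$, the intersection rule
\begin{equation}\label{IR}
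N(x;Q_J)=\sum_{i\in J}N(x;Q_i)\quad\text{for all }x\in Q_J
\end{equation}
holds if and only if $\Sigma_J$ is closed.
\end{Proposition}
{\bf Proof.} We have $N(x;Q_i)=L_i^\perp+{\rm cone}\,\mathcal A_i(x)$; see~\cite[Lemma~3.1 and the proof of Lemma~3.2]{LNTY}. The same formula applies to the GPCS $Q_J$, and $(\bigcap_{i\in J}L_i)^\perp=\overline{\Sigma_J}$. With $C(x):={\rm cone}\bigcup_{i\in J}\mathcal A_i(x)$, the equality in~\eqref{IR} therefore reads
$$\overline{\Sigma_J}+C(x)=\Sigma_J+C(x).$$
This is true if $\Sigma_J$ is closed. The converse follows from Lemma~\ref{range}. $\h$

\medskip
The following proposition combines Hoffman's lemma with the convergence theorem of Bauschke~\cite{Ba}. We give the argument for completeness.

\begin{Proposition}\label{suff}
If $\Sigma_J$ is closed for every nonempty $J\subset I$, then every projection sequence for $Q_1,\dots,Q_m$ converges in norm.
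\end{Proposition}
{\bf Proof.} Hoffman's lemma in the form of~\cite[Theorem~2.200]{BS} concerns a consistent system made of an equation $Ax=y$, where $A$ is a bounded linear operator with closed range, and finitely many continuous linear inequalities. It bounds the distance from any $x$ to the solution set by a constant times the sum of $\|Ax-y\|$ and the violations of the inequalities. Applying it to the operators $A_J$, we find $\gamma\ge1$ such that
\begin{equation}\label{hoff}
d(x,Q_J)\le\gamma\max_{i\in J}d(x,Q_i)\quad\text{for all }x\in X\text{ and }\emptyset\ne J\subset I.
\end{equation}

Let $(x_k)$ be a projection sequence, and let $J$ be the set of indices that occur infinitely often. After discarding finitely many terms, we may assume that $i_k\in J$ for all $k$. The projection inequality
\begin{equation}\label{fejer}
\|x_k-z\|^2+\|x_k-x_{k-1}\|^2\le\|x_{k-1}-z\|^2\quad\text{for }z\in Q_{i_k}
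\end{equation}
shows that $\delta_s:=\sup_{k>s}\|x_k-x_{k-1}\|\to0$.

Fix $s$. For $t>s$, put $J_t:=\{i_{s+1},\dots,i_t\}$ and $\rho_t:=d(x_t,Q_{J_t})$, so that $\rho_{s+1}=0$. If $J_t=J_{t-1}$, then $\rho_t\le\rho_{t-1}$ by~\eqref{fejer}. Otherwise $\rho_t\le\gamma(\rho_{t-1}+\delta_s)$ by~\eqref{hoff}, and this case occurs fewer than $m$ times. Thus $d(x_t,Q_J)\le m\gamma^m\delta_s$ for all large $t$, and so $d(x_t,Q_J)\to0$. Since~\eqref{fejer} gives $\|x_t-x_s\|\le2d(x_s,Q_J)$ for $t\ge s$, the sequence is Cauchy. $\h$

\section{Divergent Products of Projections Generated by Three Linear Equations}\label{S3}

We first construct a divergent product from a decreasing sequence of subspaces and three linear equations. We then replace the projections onto these subspaces by powers of a prescribed nonexpansive mapping.

The starting point is an idea used by Paszkiewicz~\cite{Pa} and in~\cite{KM,KP}. Projections onto a fine fan of lines turn a vector through a right angle with little loss of norm, and they can be approximated by high powers of operators taken from a monotone chain. Infinitely many such turns are then joined, as in Hundal's example~\cite{Hu}. The new difficulty is that the same three equations must produce all the turns.

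For symmetric matrices, $B\ge B'$ means that $B-B'$ is positive semidefinite.

\begin{Lemma}\label{turn}
For every $\eps>0$ there exist $\kappa\ge2$ and symmetric $2\times2$ matrices
$$\kappa\,\Id\ge B_0\ge B_1\ge\dots\ge B_r\ge\Id$$
with the following property. For every $c\ge1$ there are finite products $R$ and $R'$ of the matrices $\Id-(cB_j)^{-1}$ such that
$$\|Re_1-e_2\|\le\eps\quad\text{and}\quad\|R'e_2-e_1\|\le\eps,$$
where $e_1,e_2$ is the standard basis of $\R^2$.
\end{Lemma}
{\bf Proof.} Choose an integer $r\ge1$ and then $q\ge2$ such that
$$1-\cos^r\frac{\pi}{2r}+\frac{2r}{\sqrt q}\le\eps.$$
For $j=0,\dots,r$, let $\Pi_j$ be the projection onto the line spanned by $(\cos\frac{j\pi}{2r},\sin\frac{j\pi}{2r})$. Put
$$B_j:=q^{r-j+1}\Pi_j+q^{r-j}(\Id-\Pi_j),\qquad\kappa:=q^{r+1}.$$
The required order relations follow from $q^{r-j+1}\Id\ge B_j\ge q^{r-j}\Id$.

Fix $c\ge1$ and $j$, and let $\tau:=1/(cq^{r-j})\in(0,1]$. The matrix $\Id-(cB_j)^{-1}$ has the eigenvalue $1-\tau/q$ on the range of $\Pi_j$ and the eigenvalue $1-\tau$ on its kernel. For $s:=\lceil\sqrt q/\tau\rceil$ we have
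$$(1-\tau)^s\le \exp(-\sqrt q)\le\frac1{\sqrt q},\qquad
0\le1-\Big(1-\frac\tau q\Big)^s\le\frac{s\tau}q\le\frac2{\sqrt q}.$$
Hence the contraction $(\Id-(cB_j)^{-1})^s$ is within $2/\sqrt q$ of $\Pi_j$ in operator norm. It remains to substitute these powers for the projections in the identities
$$\Pi_r\cdots\Pi_1e_1=\Big(\cos^r\frac\pi{2r}\Big)e_2,\qquad
\Pi_0\cdots\Pi_{r-1}e_2=\Big(\cos^r\frac\pi{2r}\Big)e_1.$$
Each of the $r$ substitutions adds an error of at most $2/\sqrt q$. $\h$

\medskip
Let $E_1:=\bigoplus_{k\ge1}H_k$ be the Hilbert direct sum of copies $H_k$ of $\R^3$, and let $E_k:=\bigoplus_{j\ge k}H_j$. The next lemma reduces our problem to one on $3\times3$ matrices.

\begin{Lemma}\label{gram}
Let $G_1\ge G_2\ge\cdots$ be positive definite symmetric $3\times3$ matrices with $G_k\to0$. Then there exist a surjective bounded linear operator $V\colon E_1\to\R^3$ and linear isometries $U_l\colon\R^3\to E_l$ such that the following hold whenever $k\le l$.
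\begin{enumerate}
\item $\Pi_{E_l}\Pi_{E_k\cap\ker V}\,U_l=U_l\big(\Id-G_l^{1/2}G_k^{-1}G_l^{1/2}\big)$.
\item If $G_kz=G_lz=\alpha z$ for some $z\in\R^3$ and $\alpha>0$, then $U_kz=U_lz$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Define $V$ through its adjoint,
$$V^*z:=\big((G_k-G_{k+1})^{1/2}z\big)_{k\ge1},\qquad z\in\R^3,$$
and put $V_k:=V\Pi_{E_k}$. Summing a telescoping series gives $\|V^*z\|^2=\la G_1z,z\ra$ and, more generally, $V_kV_l^*=G_l$ for $k\le l$. Thus $V$ is bounded and surjective, and $U_l:=V_l^*G_l^{-1/2}$ is an isometry into $E_l$. The orthogonal complement of $E_k\cap\ker V$ in $E_k$ is the range of $V_k^*$, so
$$\Pi_{E_k\cap\ker V}=\Pi_{E_k}-V_k^*G_k^{-1}V_k.$$
Therefore $\Pi_{E_l}\Pi_{E_k\cap\ker V}U_l=U_l-V_l^*G_k^{-1}G_l^{1/2}$, which is (a). Under the assumption of (b), we have $\|V_k^*z-V_l^*z\|^2=\la(G_k-G_l)z,z\ra=0$. Hence $U_kz=\alpha^{-1/2}V_k^*z=U_lz$. $\h$

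\medskip
By (a), earlier matrices $G_k$ can be used to turn a vector at the level $l$. By (b), a vector on one coordinate axis is unaffected while the matrices decrease on the complementary plane. We let the vector travel back and forth between two axes by way of the third. While it rests on one axis, we insert on the complementary plane the two chains needed for its next trip to the other axis and back.

\begin{Proposition}\label{model}
There exist a surjective bounded linear operator $V\colon E_1\to\R^3$, unit vectors $u_n\in E_1$, and operators $W_n$, $n\ge2$, with the following properties.
\begin{enumerate}
\item Each $W_n$ is a finite product of projections of the forms $\Pi_{E_k}$ and $\Pi_{E_k\cap\ker V}$, and each index $k$ occurs in only finitely many $W_n$.
\item $u_n\perp u_{n+1}$ for all $n\ge2$, and $\sum_{n\ge2}\|W_nu_n-u_{n+1}\|<1/8$.
\end{enumerate}
\end{Proposition}
{\bf Proof.} Let $e,d_0,d_1$ be an orthonormal basis of $\R^3$, and put $d_{n+2}:=d_n$. For a $2\times2$ matrix $B$ and a number $\beta$, denote by $[B,\beta]_n$ the operator on $\R^3$ that acts as $B$ on the plane with ordered basis $(e,d_n)$ and multiplies $d_{n-1}$ by $\beta$. It depends on $n$ only through the parity of $n$.

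For $n\ge1$, apply Lemma~\ref{turn} with $\eps_n:=2^{-n-4}$ to get $\kappa_n$ and $B_{n,0},\dots,B_{n,r_n}$. Put $\alpha_0:=1$ and $\alpha_n:=\alpha_{n-1}/\kappa_n^2$. For $n\ge0$, define
\begin{equation}\label{Dn}
\Delta_n:={\rm diag}(\alpha_n,\alpha_{n+1}),\qquad
D_n:=[\Delta_n,\alpha_n]_n=[\alpha_n\Id,\alpha_{n+1}]_{n+1},
\end{equation}
where $d_{-1}:=d_1$. For $n\ge1$ and $0\le j\le r_n$, define
$$A_{n,j}:=[\kappa_n\alpha_nB_{n,j},\,\alpha_n]_n,\qquad
A'_{n,j}:=[\Delta_n^{1/2}B_{n,j}\Delta_n^{1/2},\,\alpha_n]_n.$$
Let $(G_k)$ be the sequence obtained by writing down, for $n=1,2,\dots$ in turn, the lists
$$A_{n,0},\dots,A_{n,r_n},\ A'_{n,0},\dots,A'_{n,r_n},\ D_n.$$
This sequence is nonincreasing. Indeed, $D_{n-1}=[\alpha_{n-1}\Id,\alpha_n]_n$ by~\eqref{Dn}, and
\begin{align*}
\alpha_{n-1}\Id=\kappa_n^2\alpha_n\Id&\ge\kappa_n\alpha_nB_{n,0}\ge\dots\ge\kappa_n\alpha_nB_{n,r_n}\ge\kappa_n\alpha_n\Id\ge\kappa_n\Delta_n\\
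&\ge\Delta_n^{1/2}B_{n,0}\Delta_n^{1/2}\ge\dots\ge\Delta_n^{1/2}B_{n,r_n}\Delta_n^{1/2}\ge\Delta_n.
\end{align*}
Its terms are positive definite and tend to zero, because $\alpha_n\to0$. Take $V$ and $U_l$ from Lemma~\ref{gram}. Let $l_n$ be the position of the last term $D_n$ of the $n$th list, with $l_0:=0$, and put $u_n:=U_{l_n}d_{n-1}$. Since $D_nd_n=D_{n+1}d_n=\alpha_{n+1}d_n$, Lemma~\ref{gram}(b) gives
\begin{equation}\label{link}
u_{n+1}=U_{l_{n+1}}d_n=U_{l_n}d_n.
\end{equation}
In particular, $u_n$ and $u_{n+1}$ are orthogonal unit vectors.

Fix $n\ge2$ and consider the matrices
\begin{equation}\label{tools}
\Id-D_n^{1/2}G_k^{-1}D_n^{1/2},\qquad l_{n-2}<k\le l_n.
\end{equation}
They are contractions because $G_k\ge D_n$. For $G_k=A_{n-1,j}$, the second expression for $D_n$ in~\eqref{Dn} shows that~\eqref{tools} leaves the plane $(e,d_{n-1})$ invariant and acts there as
$$\Id-(cB_{n-1,j})^{-1},\qquad c:=\kappa_{n-1}\alpha_{n-1}/\alpha_n\ge1.$$
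By Lemma~\ref{turn}, a product of these matrices sends $d_{n-1}$ to within $\eps_{n-1}$ of $e$. For $G_k=A'_{n,j}$, the first expression for $D_n$ shows that~\eqref{tools} leaves the plane $(e,d_n)$ invariant and acts there as $\Id-B_{n,j}^{-1}$. A product of these matrices sends $e$ to within $\eps_n$ of $d_n$.

Consequently, some product $R_n$ of the matrices~\eqref{tools} satisfies $\|R_nd_{n-1}-d_n\|\le\eps_{n-1}+\eps_n$. By Lemma~\ref{gram}(a), the corresponding product $W_n$ of the operators $\Pi_{E_{l_n}}\Pi_{E_k\cap\ker V}$ satisfies $W_nU_{l_n}=U_{l_n}R_n$. It involves only indices in $(l_{n-2},l_n]$, which proves (a). By~\eqref{link},
$$\sum_{n\ge2}\|W_nu_n-u_{n+1}\|\le\sum_{n\ge2}(\eps_{n-1}+\eps_n)=\frac3{32}<\frac18,$$
which proves (b). $\h$

\medskip
We now transfer this construction to a nonexpansive mapping that nearly commutes with translations by suitable unit vectors. The mapping need not be linear, which will allow us to treat GPCS.

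\begin{Theorem}\label{transfer}
Let $Y$ be a real Hilbert space and let $T\colon Y\to Y$ be nonexpansive, with $\|T^nx\|\to0$ for every $x\in Y$. Suppose that a continuous seminorm $p$ on $Y$ satisfies
\begin{equation}\label{almost}
\|T(x+w)-Tx-w\|\le p(w)\quad\text{for all }x,w\in Y
\end{equation}
and takes arbitrarily small values on unit vectors. Then there is a dense set of linearly independent triples $(a_1,a_2,a_3)\in Y^3$ with the following property. For $F:=\{a_1,a_2,a_3\}^\perp$, some sequence with
$$\|x_0\|=1,\qquad x_k\in\{Tx_{k-1},\,\Pi_Fx_{k-1}\}\quad\text{for }k\ge1$$
does not converge in norm.
\end{Theorem}
{\bf Proof.} Since $T$ is nonexpansive, induction on $n$ in~\eqref{almost} gives
\begin{equation}\label{almostn}
\|T^n(x+w)-T^nx-w\|\le np(w).
\end{equation}
Choose unit vectors $w_k$ with $p(w_k)\to0$ that converge weakly to some $w$. As $p$ is weakly lower semicontinuous, $p(w)=0$. Then~\eqref{almostn} gives $w=T^nw-T^n0$ for all $n$, so $w=0$. The projections of $w_k$ onto any finite-dimensional subspace therefore tend to zero in norm. Subtracting them and normalizing, we see that
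\begin{equation}\label{small}
\inf\{p(w)\mid\|w\|=1,\ w\perp Y_0\}=0\quad\text{whenever }\dim Y_0<\infty.
\end{equation}

{\em Step 1: a model sequence.} Fix $b_1,b_2,b_3\in Y$ and $\eps>0$. Let $H_0:={\rm span}\{b_1,b_2,b_3\}$ and $\mathcal H:=H_0\oplus E_1$. With $V$, $u_n$, and $W_n$ from Proposition~\ref{model}, define a surjective operator $\widetilde V\colon\mathcal H\to\R^3$ by
$$\widetilde V(h,\xi):=\big(\la b_i,h\ra\big)_{i=1}^3+\eps V\xi,$$
and put $\widetilde F:=\ker\widetilde V$. For $k\ge1$ we have $E_k\cap\widetilde F=E_k\cap\ker V$. By von Neumann's theorem, the powers of $\Pi_{\widetilde F}\Pi_{E_k}$ converge pointwise to $\Pi_{E_k\cap\ker V}$. We may thus replace every factor $\Pi_{E_k\cap\ker V}$ in every $W_n$ by such a power, chosen so high that the strict inequality in Proposition~\ref{model}(b) is preserved.

Apply the factors of the modified products $W_2,W_3,\dots$ one at a time, starting from $\xi_0:=u_2$. This gives a sequence $\xi_t=R_t\xi_{t-1}$ in the unit ball of $\mathcal H$. Each $R_t$ is either $\Pi_{\widetilde F}$ or some $\Pi_{E_k}$ with $k\ge1$, and each $\Pi_{E_k}$ occurs finitely often. Since all the factors are contractions, there are times $t_2<t_3<\cdots$ such that
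\begin{equation}\label{visit}
\|\xi_{t_n}-u_n\|\le1/8\quad\text{for all }n\ge2.
\end{equation}

{\em Step 2: an embedding.} Put $\delta_t:=2^{-t-4}$ and $\eta_0:=1$. We construct a linear isometry $\Phi\colon\mathcal H\to Y$, starting with the inclusion on $H_0$. Suppose that $k\ge1$ and that $\Phi$ has been defined on $H_0\oplus\dots\oplus H_{k-1}$. For each of the finitely many $t$ with $R_t=\Pi_{E_k}$, the vector $\xi_{t-1}-\xi_t$ belongs to this subspace. We can therefore choose an integer $s_t\ge1$ with
\begin{equation}\label{kill}
\|T^{s_t}\Phi(\xi_{t-1}-\xi_t)\|\le\delta_t.
\end{equation}
Next choose $\eta_k\in(0,\eta_{k-1}]$ with $s_t\eta_k\le\delta_t$ for all these $t$. Using~\eqref{small} three times, extend $\Phi$ isometrically to $H_0\oplus\dots\oplus H_k$ so that
$$p(\Phi h)\le2^{-k}\eta_k\|h\|\quad\text{for all }h\in H_k.$$
After all these steps, extend $\Phi$ to $\mathcal H$ by continuity. As $p$ is continuous, we obtain
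\begin{equation}\label{tail}
p(\Phi\xi)\le\sum_{j\ge k}2^{-j}\eta_j\le\eta_k\quad\text{for }k\ge1,\ \xi\in E_k,\ \|\xi\|\le1.
\end{equation}

{\em Step 3: comparison of the sequences.} Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and put
$$a_i:=\Phi\widetilde V^*e_i=b_i+\eps\Phi V^*e_i.$$
These vectors are linearly independent, and $\|a_i-b_i\|\le\eps\|V\|$. The isometry $\Phi$ maps $\widetilde F^\perp$ onto $F^\perp$, so $\Pi_F\Phi=\Phi\Pi_{\widetilde F}$.

Let $y_0:=\Phi\xi_0$. Put $y_t:=\Pi_Fy_{t-1}$ if $R_t=\Pi_{\widetilde F}$, and $y_t:=T^{s_t}y_{t-1}$ otherwise. In the first case, $\Pi_F\Phi\xi_{t-1}=\Phi\xi_t$. In the second case, \eqref{almostn}, \eqref{kill}, and~\eqref{tail} give
$$\|T^{s_t}\Phi\xi_{t-1}-\Phi\xi_t\|\le\|T^{s_t}\Phi(\xi_{t-1}-\xi_t)\|+s_tp(\Phi\xi_t)\le2\delta_t.$$
By nonexpansiveness, $\|y_t-\Phi\xi_t\|\le2\sum_{j\ge1}\delta_j=1/8$ for all $t$. Together with~\eqref{visit} and $u_n\perp u_{n+1}$, this yields
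$$\|y_{t_{n+1}}-y_{t_n}\|\ge\sqrt2-\tfrac12\quad\text{for all }n\ge2.$$
Writing each $T^{s_t}$ as $s_t$ single steps gives the required sequence $(x_k)$. Since $b_1,b_2,b_3$ and $\eps$ were arbitrary and $V$ does not depend on them, the triples obtained are dense. $\h$

\section{Characterization of the Intersection Rule via Projection Sequences}\label{S4}

We return to the notation of Section~\ref{S2} and prove the main result.

\begin{Theorem}\label{main}
Let $Q_1,\dots,Q_m$ be GPCS with a common point in a real Hilbert space $X$. The following are equivalent.
\begin{enumerate}
\item The intersection rule~\eqref{IR} holds for every nonempty $J\subset I$.
\item The subspace $\Sigma_J$ is closed for every nonempty $J\subset I$.
\item For all PCS $P_1,\dots,P_r$ with $Q_I\cap P_1\cap\dots\cap P_r\ne\emptyset$, every projection sequence for $Q_1,\dots,Q_m,P_1,\dots,P_r$ converges in norm.
\item For every closed affine subspace $P$ of codimension at most three with $Q_I\subset P$, every projection sequence for $Q_1,\dots,Q_m,P$ converges in norm.
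\end{enumerate}
\end{Theorem}
{\bf Proof.} The equivalence of (a) and (b) is Proposition~\ref{rule}. A PCS can be described with the affine subspace $X$, so adding PCS preserves (b). Hence (b) implies (c) by Proposition~\ref{suff}. A closed affine subspace of finite codimension is a PCS, so (c) implies (d).

It remains to prove that (d) implies (b). Suppose that (d) holds and that $\Sigma_J$ is not closed for some $J$.

We first pass to cones. Choose $\bar x\in Q_J$ at which the number of active inequalities of the sets $Q_i$, $i\in J$, is smallest. An inequality is active at the midpoint of two points of $Q_J$ only if it is active at both. Thus every inequality active at $\bar x$ is active on all of $Q_J$. After a translation, we may assume that $\bar x=0$. For $i\in J$, put
$$C_i:=\{x\in L_i\mid\la c,x\ra\le0\text{ for all }c\in\mathcal A_i(0)\},\qquad
L_i^0:=L_i\cap\mathcal A_i(0)^\perp.$$
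Then $Q_i\subset C_i$, and there is a closed ball $B$ of positive radius centered at $0$ such that $Q_i\cap B=C_i\cap B$ for all $i\in J$. Both $\Pi_{Q_i}$ and $\Pi_{C_i}$ are nonexpansive and fix $0$, so they map $B$ into this common set. It follows that
\begin{equation}\label{local}
\Pi_{Q_i}=\Pi_{C_i}\ \text{ on }B\quad\text{for all }i\in J.
\end{equation}
Let $Z:=\bigcap_{i\in J}C_i$. Every element of $Z$ has a positive multiple in $Q_J$, where all the inequalities active at $0$ are equalities. Hence $Z=\bigcap_{i\in J}L_i^0$ is a closed linear subspace, and $Q_J\subset Z$.

Since $C_i+L_i^0=C_i$, we have
\begin{equation}\label{lineal}
x-\Pi_{C_i}x\perp L_i^0\quad\text{and}\quad\Pi_{C_i}(x+w)=\Pi_{C_i}x+w
\quad\text{for }x\in X,\ w\in L_i^0.
\end{equation}
By the first relation, each $\Pi_{C_i}$ maps $Y:=Z^\perp$ into itself. Let $T\colon Y\to Y$ be the composition of the mappings $\Pi_{C_i}$, $i\in J$, in a fixed order. We verify the assumptions of Theorem~\ref{transfer}.

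By (d) with $P=X$, by~\eqref{local}, and by the positive homogeneity of the mappings $\Pi_{C_i}$, the cyclic projections onto the cones $C_i$ converge in norm from every $x\in Y$. The limit belongs to $Z\cap Y=\{0\}$. Thus $\|T^nx\|\to0$.

Decomposing $w\in X$ along $L_i^0$ and its orthogonal complement and using~\eqref{lineal}, we get
$$\|\Pi_{C_i}(x+w)-\Pi_{C_i}x-w\|\le2d(w,L_i^0).$$
These errors add under composition of nonexpansive mappings. Hence~\eqref{almost} holds with
$$p(w):=2\sum_{i\in J}d(w,L_i^0).$$
Suppose that $p(w)\ge\beta\|w\|$ on $Y$ for some $\beta>0$. Then the operator $x\mapsto(x-\Pi_{L_i^0}x)_{i\in J}$, whose kernel is $Z$, has closed range. So does its adjoint, whose range is
$$\sum_{i\in J}(L_i^0)^\perp=\Sigma_J+{\rm span}\bigcup_{i\in J}\mathcal A_i(0).$$
By Lemma~\ref{range}, $\Sigma_J$ is closed, contrary to our assumption. Therefore $p$ takes arbitrarily small values on unit vectors of $Y$.

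Theorem~\ref{transfer} now provides linearly independent $a_1,a_2,a_3\in Y$ and a sequence in $Y$, generated by $T$ and $\Pi_F$, that does not converge in norm. The subspace
$$P:=\{x\in X\mid\la a_1,x\ra=\la a_2,x\ra=\la a_3,x\ra=0\}$$
has codimension three and satisfies $P\supset Z\supset Q_J\supset Q_I$. Moreover, $\Pi_P=\Pi_F$ on $Y$. Splitting each application of $T$ into its factors, we obtain a projection sequence for $P$ and the cones $C_i$ that does not converge in norm. All these projections are positively homogeneous and do not increase the norm, so we may scale the sequence to lie in $B$. By~\eqref{local}, it is then a projection sequence for $Q_1,\dots,Q_m,P$. This contradicts (d) and completes the proof. $\h$

\medskip
For two subspaces we obtain the announced strengthening of the counterexample of Kopeck\'a and M\"uller~\cite{KM}.

\begin{Corollary}\label{three}
Let $L$ and $M$ be closed linear subspaces of $X$, and let $Y:=(L\cap M)^\perp$.
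\begin{enumerate}
\item If $L+M$ is closed, then every projection sequence for $L$, $M$, and finitely many closed linear subspaces of finite codimension converges in norm.
\item If $L+M$ is not closed, then for a dense set of linearly independent triples $(a_1,a_2,a_3)\in Y^3$, some projection sequence for $L$, $M$, and $\{a_1,a_2,a_3\}^\perp$ converges weakly but not in norm.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Recall that $L+M$ is closed if and only if $L^\perp+M^\perp$ is closed. Thus (a) follows from Theorem~\ref{main}. For (b), let $T$ be the restriction of $\Pi_L\Pi_M$ to $Y$. Its powers tend to zero pointwise by von Neumann's theorem, and~\eqref{almost} holds with $p(w):=d(w,L)+d(w,M)$. The operator $x\mapsto(x-\Pi_Lx,x-\Pi_Mx)$ has kernel $L\cap M$ and nonclosed range, so $p$ takes arbitrarily small values on unit vectors of $Y$. Now apply Theorem~\ref{transfer} and the Amemiya--Ando theorem. $\h$

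\begin{Example}\label{ex}{\rm
If all but at most one of the sets $Q_i$ are PCS, then condition (b) of Theorem~\ref{main} is automatic. This is the setting of the calculus in~\cite{LNTY}. Two nonpolyhedral sets already allow divergence. In $X=\ell_2\times\ell_2$, let $L:=\ell_2\times\{0\}$, and let $M$ be the graph of the operator $(x_k)\mapsto(x_k/k)$. Then $L+M$ is dense and different from $X$. By Corollary~\ref{three}, some projection sequence for $L$, $M$, and one PCS containing the origin does not converge in norm.}
\end{Example}

Theorem~\ref{transfer} also applies to the Landweber iteration for an ill-posed linear equation.

\begin{Corollary}
Let $A\colon X\to X'$ be a linear operator between real Hilbert spaces with $\|A\|\le1$ and nonclosed range, and let $b\in A(X)$. Then there is a closed affine subspace $P$ of codimension three that contains all solutions of $Ax=b$ and has the following property. Some sequence generated by the steps $x\mapsto x-A^*(Ax-b)$ and $x\mapsto\Pi_Px$ does not converge in norm.
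\end{Corollary}
{\bf Proof.} After a translation, $b=0$. On $Y:=(\ker A)^\perp$, the powers of $T:=\Id-A^*A$ tend to zero pointwise by the spectral theorem. Inequality~\eqref{almost} holds with $p(w):=\|Aw\|$, which takes arbitrarily small values on unit vectors of $Y$ because the range of $A$ is not closed. Apply Theorem~\ref{transfer} and take $P:=F+\ker A$. $\h$

\begin{Remark}{\rm
The equivalence of (a) and (c) in Theorem~\ref{main} does not extend to arbitrary closed convex sets. A family with one member satisfies (a) trivially. However, Hundal~\cite{Hu} constructed a closed convex cone and a closed hyperplane through the origin for which alternating projections do not converge in norm.}
\end{Remark}

\section{Projection Sequences for Two Subspaces and One Hyperplane}\label{S5}

The theorem below, applied to the pair in Example~\ref{ex}, shows that ``three'' cannot be replaced by ``one'' in Theorem~\ref{main}(d). It requires no assumption on $L+M$.

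\begin{Theorem}\label{one}
Let $L$ and $M$ be closed linear subspaces of $X$, and let $P:=\{a\}^\perp$ with $\|a\|=1$. Then every projection sequence for $L,M,P$ converges in norm.
\end{Theorem}
{\bf Proof.} Let $(x_k)$ be such a sequence. By von Neumann's theorem, we may assume that each of the three subspaces is used infinitely often. We may also assume that none is used twice in a row. By the Amemiya--Ando theorem the sequence has a weak limit, which belongs to $L\cap M\cap P$. After subtracting this limit, we have $x_k\to0$ weakly. With $h_k:=x_k-x_{k-1}$, we have $\sum_k\|h_k\|^2<\infty$, and $\|x_k\|$ decreases to some $\rho\ge0$. Suppose that $\rho>0$.

Put $S:=\Pi_L-\Pi_M$. The operator $S^2$ commutes with $\Pi_L$ and $\Pi_M$, and hence so does its spectral measure $\E$ on $[0,1]$. Call step $k$ an $L$-step, an $M$-step, or a $P$-step according to the subspace used. Let $t_0<t_1<\cdots$ be the $L$-steps for which the most recent earlier step other than a $P$-step is an $M$-step. Put $y_n:=x_{t_n}$, and define a finite Borel measure on $[0,1]$ by
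$$\nu(\omega):=\|\E(\omega)y_0\|^2+\sum_{k\ge1}\|\E(\omega)h_k\|^2.$$
Below, $c_1,c_2,c_3$ are constants that depend only on $\|\Pi_Ma\|$.

We need two estimates. First, $y_n\in L$ and $x_s\in M$ for some $s\in\{t_n-1,t_n-2\}$. Thus $Sy_n=(\Id-\Pi_M)(y_n-x_s)$. Since $t_{n+1}\ge t_n+2$, it follows that
\begin{equation}\label{est1}
\sum_{n\ge0}\|S\E(\omega)y_n\|^2\le2\nu(\omega)\quad\text{for every Borel set }\omega.
\end{equation}

Second, let $g_n$ be the sum of the vectors $h_k$ over the $M$-steps between $t_{n-1}$ and $t_n$. These steps belong to a single run in which $M$ and $P$ alternate. For $x\in M$ we have
$$\Pi_M\Pi_Px-\Pi_Px=\la a,x\ra(a-\Pi_Ma),\qquad
\la a,\Pi_M\Pi_Px\ra=\big(1-\|\Pi_Ma\|^2\big)\la a,x\ra.$$
So the terms of $g_n$, from the second on, form a geometric progression with ratio $1-\|\Pi_Ma\|^2$, and they vanish if $\Pi_Ma=0$. Therefore $\sum_{n\ge1}\|\E(\omega)g_n\|^2\le c_1\nu(\omega)$. Now apply $\Pi_L$ to the identity $y_n-y_0=\sum_{t_0<k\le t_n}h_k$. The $L$-steps contribute zero, the $P$-steps contribute multiples of $b:=\Pi_La$, and $\Pi_Lg_i=Sg_i$ because $g_i\perp M$. Hence there are real numbers $\lambda_n$ with
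\begin{equation}\label{rep}
y_n=y_0+\lambda_nb+\sum_{i=1}^nSg_i.
\end{equation}
If $\omega\subset[0,2^{-j}]$, then $\|S\E(\omega)\|\le2^{-j/2}$. By~\eqref{rep} and the Cauchy--Schwarz inequality,
\begin{equation}\label{est2}
\|\E(\omega)(y_n-\lambda_nb)\|^2\le c_2\nu(\omega)\quad\text{whenever }\omega\subset[0,2^{-j}]\text{ and }n\le2^j.
\end{equation}
By~\eqref{rep} again, the vectors $\E(\{0\})y_n$ lie in a fixed finite-dimensional subspace. They tend to zero weakly, and hence in norm.

For $j\ge1$, put
$$\omega_j:=(0,2^{-j}],\qquad\sigma_j:=(2^{-j-1},2^{-j}],\qquad\beta_j:=\|\E(\omega_j)b\|^2.$$
The sets $\omega_j$ decrease to the empty set, so $\beta_j\to0$ and $\nu(\omega_j)\to0$. We have
$$\|\E(\sigma_j)y_n\|^2\le2^{j+1}\|S\E(\sigma_j)y_n\|^2,\qquad
\|\E((2^{-j},1])y_n\|^2\le2^j\|Sy_n\|^2.$$
Average these inequalities over the integers $n\in(2^{j-1},2^j]$. By~\eqref{est1}, the average of the first left-hand side is at most $8\nu(\sigma_j)$. The average of the second is at most $2\sum_{n>2^{j-1}}\|Sy_n\|^2$, which tends to zero. By Markov's inequality, there is an $n_j$ in this range at which each of the two quantities is at most three times its average. Consequently,
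$$\|\E(\sigma_j)y_{n_j}\|^2\le24\nu(\sigma_j)\quad\text{and}\quad\|\E(\omega_j)y_{n_j}\|\to\rho.$$
Applying~\eqref{est2} to $\sigma_j$ and to $\omega_j$ gives
$$\lambda_{n_j}^2(\beta_j-\beta_{j+1})\le c_3\nu(\sigma_j)\quad\text{and}\quad\lambda_{n_j}^2\beta_j\to\rho^2>0.$$
Thus all $\beta_j$ are positive. Since the sets $\sigma_j$ are disjoint and $\nu$ is finite, we also have $\sum_j(1-\beta_{j+1}/\beta_j)<\infty$. The product $\prod_j\beta_{j+1}/\beta_j$ is then positive, which contradicts $\beta_j\to0$. Hence $\rho=0$, and the proof is complete. $\h$

\begin{Remark}{\rm
Let $L+M$ be nonclosed. By Corollary~\ref{three} and Theorem~\ref{one}, the least codimension of a closed linear subspace $P$ for which some projection sequence for $L,M,P$ fails to converge in norm is either two or three. The arguments of this paper do not decide between these values.}
\end{Remark}

\end{document}
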